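# Limits to the estimation of large mutual information from ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife estimator of mutual information (MI) of Zeng, Xia, and Tong uses only the ranks of the data. For two scalar variables, under regularity conditions, they obtain root-$n$ consistency when MI is finite and divergence when it is infinite. We ask how far between these two cases any estimator can go. We study the model $V=U+\sigma Z$ modulo 1, with $U$ uniform, observed through unknown increasing transformations. The noise density has Hölder smoothness $s>1/2$, has known tails, and is bounded below elsewhere. The scale $\sigma=n^{-\alpha}$ is known, so that $MI=\alpha\log n+O(1)$. With known marginals, the root-$n$ rate is attainable for every $\alpha>0$. We prove that with unknown marginals it is attainable if and only if $\alpha\le 1-3/(8s)$. From there up to $\alpha=4s/(4s+1)$, the minimax error is $n^{-2s(3-2\alpha)/(4s+3)+o(1)}$. Uniformly consistent estimation is possible if and only if $\alpha\le1$. The lower bounds hold for all estimators, and the upper bounds are attained by rank statistics.

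mutual information | ranks | minimax lower bound | strong dependence

> **Significance.** Replacing data by ranks leaves the population MI unchanged, and the step is usually regarded as harmless. In a simple additive-noise model, we determine how strong the dependence can be before this step costs a power of the sample size, and before it makes consistent estimation impossible.

Noisy functional relationships are the standard test cases for measures of dependence (1, 2). As the noise decreases, MI grows without bound. Since MI is invariant under increasing transformations of each variable, many estimators begin by ranking the data (1, 3). The jackknife estimator (JMI) of Zeng, Xia, and Tong (1) is of this kind. Their Theorem 3 gives the root-$n$ rate for a fixed regular bivariate copula and divergence when $MI=\infty$. It leaves open what accuracy is possible when MI is finite but grows with $n$.

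Earlier work on the limits of MI estimation falls into three groups. The first concerns smooth integral functionals of a directly observed density (4–6). In one dimension these can be estimated at the root-$n$ rate when the smoothness exceeds $1/4$.

The second group concerns large MI. Nearest-neighbor estimators need samples of size exponential in MI (7). A distribution-free lower confidence bound can seldom exceed $2\log n+5$ (8), and MI cannot be estimated uniformly over certain classes of unbounded copula densities (9). These results concern particular estimators or very large models.

The third group concerns ranks. For a fixed Gaussian copula, the information bound from the ranks equals the semiparametric bound (10). The closest result to ours is due to Singh and Póczos (11). They show that, for fixed $n$, the worst-case error of a rank-based estimator of Gaussian MI diverges as the correlation approaches 1, because the two rankings eventually coincide. Their bound gives no rate in $n$.

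In this paper, we show that ranks lose information long before the two rankings coincide, even when the only unknown is a one-dimensional noise density. We find the exponent at which the root-$n$ rate is lost, the minimax exponent over a range beyond that point, and the exact condition for uniform consistency. The proofs are in the *SI Appendix* below.

## MI under Strong Dependence

Let $U$ be uniform on $[0,1)$, and let $Z$ be independent of $U$ with a density $f$ supported in $[-1,1]$. For $0<\sigma\le1/10$, put

$$V=U+\sigma Z \pmod 1,\qquad X=T_1(U),\qquad Y=T_2(V),\tag{1}$$

where $T_1,T_2$ are unknown strictly increasing functions. We observe $n$ independent copies of $(X,Y)$. The reduction modulo 1 makes $V$ uniform, and copulas of this form go back to ref. 12. Writing $\mathcal H(f)=\int f\log f$, we have

$$MI(X,Y)=\log(1/\sigma)+\mathcal H(f).$$

Let $\|g\|_s$ be the Hölder norm. It is the largest of the supremum norms of $g,\dots,g^{(\lceil s\rceil-1)}$ and the Hölder constant of the last of these with exponent $s+1-\lceil s\rceil$.

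Let $\eta$ be the density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$, and let $\eta_\tau(x)=\eta(x/\tau)/\tau$. Let $f_0$ be the convolution of $\eta_{1/8}$ with the uniform density on $[-1/2,1/2]$. It is smooth, log-concave, and equal to 1 on $[-3/8,3/8]$. Define

$$\mathcal F_s=\Big\{f_0+g:\ \operatorname{supp}g\subset[-\tfrac18,\tfrac18],\ \int g=0,\ \|g\|_s\le\tfrac12\Big\},$$

$$\mathcal R_n(\sigma)=\inf_{\hat I}\ \sup_{f\in\mathcal F_s,\,T_1,\,T_2}E|\hat I-MI|.$$

The infimum is over all estimators, which may use $\sigma$ and $s$.

Fixing the tails removes the familiar difficulty caused by the logarithm near zero. If $T_1,T_2$ were known, then $Z$ would be observed, and the risk would be $O(n^{-1/2})$ for every $\sigma$ when $s>1/4$ (5, 6). Any slower rate is therefore due to the unknown marginals. Lower bounds for $\mathcal F_s$ also hold for every larger class.

## Optimal Estimation of MI

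**Lower Bound.** Our main result is the following.

**Theorem 1.** *Let $s>1/4$ and $\delta>0$. There is $c>0$ such that, for all large $n$ and all $n^{-4s/(4s+1)}\le\sigma\le1/10$,*

$$\mathcal R_n(\sigma)\ge c\left\{n^{-1/2}+n^{-\delta}(n^3\sigma^2)^{-2s/(4s+3)}\right\}.$$

In particular, if $1/4<s<3/8$, unknown marginals destroy the root-$n$ rate even for fixed $\sigma$.

The exponent has a heuristic explanation. If two observations are about $k$ positions apart in both rankings, the ranks give the difference of their noises to within about $\sqrt k/n$. To see features of $f$ of width $1/\omega$, we can therefore use only pairs with $k\lesssim(n\sigma/\omega)^2$. A quadratic functional estimated from such pairs has variance about $\omega/(nk)$ and squared bias $\omega^{-4s}$. These balance at

$$\omega_*=(n^3\sigma^2)^{1/(4s+3)}.\tag{2}$$

The proof must exclude every other use of the ranks. We reveal noisy versions of the $V_i$, which makes their posterior strongly log-concave. An order-preserving flow shows that each $V_i$ nevertheless remains smoothly distributed. These two facts control the second moment of the likelihood ratio under the usual random-sign prior (5, 13). A Ramsey argument, of the kind used for comparison algorithms (14), extends the bound from rank statistics to all estimators.

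**An Estimator That Attains the Bound.** Split the sample into a fixed number of independent Poisson batches, each of mean size $\nu\asymp n$, and put $\lambda=\nu\sigma$. We describe the estimator in terms of $(U,V)$, but it uses only comparisons.

Let $r=\lceil s\rceil$. For an integer $k\ge1$, put $q(y)=k^{-1}(y^k+\dots+y^{2k-1})$, and define

$$1-\{1-q(y)\}^{2r}=\sum_{N\ge0}\beta_Ny^{N+1},\qquad \kappa_k(a,b)=\beta_{a+b}\binom{a+b}{a}2^{-a-b}.$$

Take three batches. The $U$-values of the first and the $V$-values of the second are called *rulers*, and the third batch is denoted by $\Pi$. For $x=(u,v)$ and $y=(u',v')$, let $a(x,y)$ and $b(x,y)$ count the points of the respective rulers in the forward arcs from $u$ to $u'$ and from $v$ to $v'$. Set

$$\hat f_k(x)=\lambda\sum_{y\in\Pi}\kappa_k\big(a(x,y),b(x,y)\big).\tag{3}$$

The binomial weights turn the random spacings of the rulers into an explicit convolution kernel. The coefficients $\beta_N$ raise its order, as with twicing kernels (15).

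For a small fixed $\varepsilon>0$, put

$$k_1=\lceil\lambda^{2/3+\varepsilon}\rceil,\qquad k_2=\lceil\min(\lambda^{2/3},\lambda^2/\omega_*^2)\rceil.$$

Let $\hat f^{(0)},\dots,\hat f^{(J)}$ be copies of $\hat f_{k_1}$, where $J$ is a large constant, and let $\hat f^*$ be a copy of $\hat f_{k_2}$. All copies use separate batches.

Fix a smooth function $\Phi$, compactly supported in $(0,\infty)$, with $\Phi(y)=y\log y$ on $[1/2,3/2]$. On $\mathcal F_s$, the difference $MI-\int\Phi(f)$ is a known constant. Write the second-order Taylor polynomial of $\Phi$ at $y$, as a function of $t$, in the form $A_0(y)+A_1(y)t+A_2(y)t^2$. We correct the plug-in values of the $A_l$ by a Taylor expansion over independent batches, as in ref. 16:

$$\hat A_l=\sum_{j=0}^J\frac{A_l^{(j)}(\hat f^{(0)})}{j!}\prod_{i=1}^j\big(\hat f^{(i)}-\hat f^{(0)}\big).$$

From three more batches take $U$-values $\Pi_1$, $V$-values $\Pi_2$, and pairs $\Pi_3$. We estimate $\int\Phi(f)$ by

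$$T=\frac1{\nu\lambda}\sum_{u\in\Pi_1,\,v\in\Pi_2}\hat A_0(u,v)+\frac1\nu\sum_{x\in\Pi_3}\big\{\hat A_1(x)+\hat A_2(x)\hat f^*(x)\big\}.\tag{4}$$

Finally, we add the known constant and truncate to the range of possible values of MI.

**Theorem 2.** *Let $s>1/2$ and $\delta>0$. For suitable $\varepsilon$, $J$, and $C$, and all $n^{-1+\delta}\le\sigma\le1/10$, this estimator has risk over $\mathcal F_s$ at most*

$$C\left\{n^{-1/2}+(n^3\sigma^2)^{-2s/(4s+3)}+(n\sigma)^{-2s+\delta}\right\}.$$

**Consistency of the Estimation.** For any nonnegative kernel, JMI is at most $\log(n-1)$. This follows from $\sum_ja_jb_j\le\sum_ja_j\sum_jb_j$, applied to the leave-one-out kernel weights. The next theorem shows that consistent estimation can pass this ceiling by any amount of order $o(\log n)$, but not by a constant factor.

**Theorem 3.** *Let $s>0$ and $0<\sigma_n\le1/10$.*

*a) If $\limsup\log(1/\sigma_n)/\log n>1$, then $\mathcal R_n(\sigma_n)$ does not tend to 0.*

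*b) Otherwise $\mathcal R_n(\sigma_n)\to0$. Moreover, for each $L$, some rank-based estimator is consistent in probability uniformly over unknown $\sigma\in[\sigma_n,1/10]$ and all densities supported in $[-1,1]$ with $\|f\|_s\le L$.*

For $s>1/2$ and $\sigma=n^{-\alpha}$, the three theorems give the following rates.

| Range of $\alpha$ | Minimax risk |
|---|---|
| $0<\alpha\le1-\frac3{8s}$ | of order $n^{-1/2}$ |
| $1-\frac3{8s}<\alpha\le\frac{4s}{4s+1}$ | $n^{-2s(3-2\alpha)/(4s+3)+o(1)}$ |
| $\frac{4s}{4s+1}<\alpha\le1$ | tends to 0, and is at least $n^{-2s/(4s+1)-o(1)}$ |
| $\alpha>1$ | bounded away from 0 |

The lower bound in the third row is a variant of Theorem 1, proved at the end of *SI Appendix, section B*.

## Discussion

In model (1) with $s=2$, the root-$n$ rate can be maintained up to $\frac{13}{16}\log n$ nats, and consistency up to $\log n$ nats. Neither coefficient can be increased by any estimator. There is no such restriction when the marginals are known. Because our copulas change with $n$, these results do not contradict the fixed-copula theorems of ref. 1. They determine how far such guarantees can be extended in this model.

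Three questions remain open. Theorem 1 loses an arbitrarily small power of $n$. We have not determined the rate for $4s/(4s+1)<\alpha\le1$. Finally, Theorem 2 uses the known scale and tails, whereas Theorem 3b does not. The estimators were built to establish sharpness, and we have not studied them numerically.

## Materials and Methods

Besides textbook tools, the proofs use three published results.

*Concentration* (18). Suppose that a probability density on a convex subset of $\mathbb R^d$ equals $e^{-\Xi}$, where $\Xi(x)-|x|^2/(2\tau^2)$ is convex. Then every $L$-Lipschitz function $F$ satisfies $Ee^{F-EF}\le e^{\tau^2L^2/2}$.

*Poincaré inequality* (19). A square-integrable function $F$ of a Poisson process with intensity measure $\mu$ satisfies $\operatorname{Var}F\le E\int(D_yF)^2\mu(dy)$. Here $D_yF$ is the change in $F$ when the point $y$ is added.

*Ramsey's theorem* (20). If the $m$-element subsets of $\mathbb N$ are given finitely many colors, then some infinite set has all its $m$-element subsets of one color.

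## SI Appendix

The constants $c,C$ do not depend on $n$, $\sigma$, or $f$. Total variation distance is denoted by TV.

### A. Reduction to Ranks

**Lemma 1.** *Consider two finitely supported priors on $\mathcal F_s$. Suppose that every value of $\mathcal H$ under the second exceeds every value under the first by at least $\Delta$. If the two induced laws of the ranks are at TV distance $d$, then $\mathcal R_n(\sigma)\ge\Delta(1-d)/4$.*

*Proof.* Given an estimator, let $\phi$ be the test that compares it with the midpoint of the gap between the two sets of MI values.

Fix an integer $M$, a number $t\in(0,1/2)$, and positive integers $a_1<\dots<a_{2M}$. Let $\xi_1,\dots,\xi_{2M}$ be independent and uniform on $[0,1/2]$. On $[(j-1)/M,j/M)$, define

$$T_1(u)=a_j+\xi_j+tu,\qquad T_2(v)=a_{M+j}+\xi_{M+j}+tv.$$

These maps are strictly increasing.

With probability at least $1-n^2/M$, no two $U_i$ and no two $V_i$ share an interval. On this event, deleting the terms $tU_i$ and $tV_i$ changes the law of the data, averaged over $\xi$, by at most $4nt$ in TV. After the deletion, the average of $\phi$ is a function $\bar\phi(B,\text{ranks})$, where $B$ is the set of the $2n$ integers used.

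Color each $2n$-element set $B$ by the finite vector $\bar\phi(B,\cdot)$, rounded to multiples of $t$. By Ramsey's theorem, we can choose the $a_j$ so that all their $2n$-element subsets have one color. There is then a rank test whose mean is within $n^2/M+(4n+1)t$ of the averaged mean of $\phi$, for every $f$.

The two error probabilities of a rank test sum to at least $1-d$, and an error of $\phi$ entails a loss of at least $\Delta/2$. Let $M\to\infty$ and $t\to0$. ∎

### B. Proof of Theorem 1

Fix $g\ne0$ with $f_0+g\in\mathcal F_s$. The derivative of $\mathcal H(f_0+tg)$ is $\int g\log(1+tg)$, which is positive for $t>0$. Comparing $t=1/2$ with $t=1/2+cn^{-1/2}$ gives the bound $cn^{-1/2}$, even when $Z$ is observed.

We may therefore assume that $\omega_*^{4s}\le n$, or equivalently $\omega_*^3\ge(n\sigma)^2$. The hypothesis on $\sigma$ says that $\omega_*\le n\sigma$. Put

$$\tau=\frac{n\sigma^2}{\omega_*^2},\qquad \omega=\lceil n^\delta\omega_*\rceil,\qquad b=\frac{\sigma}{8\omega},\qquad \epsilon=\frac{n\tau^2}{b^2\omega^{4s+1}}.$$

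Then $\tau/\sigma\le(n\sigma)^{-1/3}\to0$, and for large $n$,

$$n\tau\ge1,\qquad \tau\le\frac\sigma8,\qquad b\sqrt{n/\tau}\le n^{-\delta},\qquad \epsilon\le64n^{-\delta(4s-1)}.\tag{S1}$$

**The prior.** Fix an integer $p\ge2/\delta$. Let $\psi\ne0$ be the $p$th derivative of a smooth function supported in $[0,1]$. For independent uniform signs $\theta_1,\dots,\theta_\omega$, put

$$g_\theta(z)=c\,\omega^{-s}\sum_{j=1}^\omega\theta_j\psi(8\omega z-j+1).$$

For small $c$, we have $f_0+g_\theta\in\mathcal F_s$ and

$$\mathcal H(f_0+g_\theta)-\mathcal H(f_0)\ge\frac13\int g_\theta^2\ge c'\omega^{-2s}.$$

Since $\delta$ is arbitrary, by Lemma 1 it suffices to show that the rank laws under this prior and under $f_0$ are at TV distance $o(1)$.

**An enlarged experiment.** Generate $V_i$ uniformly and set $U_i=V_i-\sigma Z_i$, without reducing modulo 1. Let $W_i$ be $V_i$ plus independent noise with density $\eta_\tau$. Reveal

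$$\mathcal D=\big((U_i,W_i)_{i\le n},\ \text{ranks of }V\big).$$

The original ranks are a function of $\mathcal D$. Let $S=\{i:|U_i-W_i|\le\sigma/4\}$, and let

$$\mathcal G=\big(W,\ \text{ranks of }V,\ S,\ (U_i)_{i\notin S}\big).$$

Since $\tau\le\sigma/8$, the condition $|Z_i|\le1/8$ implies $i\in S$, and $i\in S$ implies $f_0(Z_i)=1$. Hence $(V,\mathcal G)$ has the same law under $f_0$ and under every $f_0+g_\theta$.

The conditional density of $V$ given $\mathcal G$ is proportional to

$$\prod_i\eta_\tau(W_i-v_i)\prod_{i\notin S}f_0\Big(\frac{v_i-U_i}\sigma\Big)$$

on the convex subset of $[0,1]^n$ specified by the ranks. Because $(-\log\eta)''\ge2$ and $f_0$ is log-concave, the concentration inequality applies with parameter $\tau$.

**Lemma 2.** *On the event $W_i\in[3\tau,1-3\tau]$ there is a $\mathcal G$-measurable variable $B_i$, with $E(B_i\mid W_i)\le C(n/\tau)^{p/2}$, such that every smooth compactly supported function $P$ satisfies*

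$$|E\{P^{(p)}(V_i)\mid\mathcal G\}|\le B_i\|P\|_\infty.$$

*Proof.* Work under $f_0$ and condition on $W_i$. The observations remain independent, with densities

$$\pi_j=1_{[0,1]}(v_j)\,\eta_\tau(w_j-v_j)\,\sigma^{-1}f_0\{(v_j-u_j)/\sigma\},$$

where $w_i$ is fixed. Choose a smooth function $\chi$ that equals 1 within distance $\tau$ of $W_i$, vanishes beyond distance $2\tau$, and satisfies $|\chi^{(l)}|\le C_l\tau^{-l}$.

The flow of the vector field $\sum_j\chi(v_j)\partial_{v_j}$ applies the same increasing map of $[0,1]$ to every $v_j$. It therefore leaves $\mathcal D$ unchanged. Write $L_jh=-\partial_{v_j}\{\chi(v_j)h\}$. Since $\chi=1$ on the range of $V_i$, integrating by parts $p$ times along this flow gives

$$E\{P^{(p)}(V_i)\mid\mathcal D\}=E\{P(V_i)\Lambda\mid\mathcal D\},\qquad \Lambda=\frac{(\sum_jL_j)^p\prod_j\pi_j}{\prod_j\pi_j}.$$

All ratios $\eta^{(l)}/\eta$ are square integrable under $\eta$. By Jensen's inequality, the same holds for $f_0^{(l)}/f_0$ under $f_0$. For $l\ge1$, the variable $L_j^l\pi_j/\pi_j$ thus has mean zero. Its second moment is at most $C\tau^{1-2l}$ if $j\ne i$, and at most $C\tau^{-2l}$ if $j=i$.

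Expand $\Lambda$ by the multinomial theorem. Terms involving different sets of indices are orthogonal, and each set carries a bounded number of terms. Therefore

$$E(\Lambda^2\mid W_i)\le C\tau^{-2p}\sum_{l=0}^p(n\tau)^l\le C(n/\tau)^p.\tag{S2}$$

Take $B_i=E(|\Lambda|\mid\mathcal G)$. ∎

Let $N_0$ count the indices with $W_i\notin[3\tau,1-3\tau]$, and set $B_i=0$ for these indices. We have $EN_0\le8n\tau$. By Markov's inequality and (S1), the $\mathcal G$-measurable event

$$N_0\le n^{1+\delta}\tau,\qquad b^p\sum_iB_i\le n^{-1/2}\tag{S3}$$

has probability $1-o(1)$.

**The second moment.** Given $(V,\mathcal G)$, the variables $U_i$ with $i\in S$ are independent. Under $f_0$ they are uniform on $[W_i-\sigma/4,W_i+\sigma/4]$, whatever the value of $V$. Under $f_0+g_\theta$ their densities relative to these uniform laws are $1+g_\theta\{(V_i-u)/\sigma\}$.

Let $(\theta',V')$ be an independent copy of $(\theta,V)$ given $\mathcal G$. The conditional chi-square divergence of the mixture from the null satisfies

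$$1+\chi^2_{\mathcal G}=E\Big[\prod_{i\in S}\{1+\rho(V_i-V_i')\}\,\Big|\,\mathcal G\Big]\le E(e^F\mid\mathcal G),$$

where

$$F=\sum_{i\in S}\rho(V_i-V_i'),\qquad \rho(x)=2\int g_\theta(z+x/\sigma)g_{\theta'}(z)\,dz.$$

Put $M_h=\sum_j\theta_{j+h}\theta'_j$, $M=\max_h|M_h|$, and $D=\omega^{-2s-1}M\le1$. Then

$$\rho(x)=C\omega^{-2s-1}\sum_hM_h\zeta(x/b-h),$$

where $\zeta$ is the autocorrelation of $\psi$. The function $\zeta$ is the $p$th derivative of a smooth function supported in $[-1,1]$. Consequently

$$\|\rho\|_\infty\le CD,\qquad \|\rho'\|_\infty\le CD/b,\qquad \rho=P^{(p)}\ \text{ with }\ \|P\|_\infty\le CDb^p.$$

Fix $\theta,\theta'$ and suppose that (S3) holds. Lemma 2, applied with $V'$ held fixed, gives

$$|E(F\mid\mathcal G,\theta,\theta')|\le CD(N_0+n^{-1/2})\le C\sqrt{\epsilon M^2/\omega}+Cn^{-1/2}.$$

The last step uses $n^{1+2\delta}b^2\le\tau\le1$.

As a function of $(V,V')$, the variable $F$ has squared Lipschitz constant at most $CnD^2/b^2$. Also $n\tau^2D^2/b^2=\epsilon M^2/\omega$. Concentration therefore yields

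$$1+\chi^2_{\mathcal G}\le E\exp\{C\sqrt\epsilon\,(1+M^2/\omega)+Cn^{-1/2}\}.$$

Each $M_h$ is a sum of at most $\omega$ independent signs, so $Ee^{M_h^2/(4\omega)}\le\sqrt2$. Hence $Ee^{M^2/(4\omega)}\le3\omega$. By Jensen's inequality, the preceding bound is at most $e^{o(1)}(3\omega)^{C\sqrt\epsilon}$, which tends to 1 by (S1).

Thus $\chi^2_{\mathcal G}\to0$ uniformly on (S3), and the two laws of $\mathcal D$ are at TV distance $o(1)$. ∎

**Smaller noise.** For $\sigma\le n^{-4s/(4s+1)}$, the same proof gives

$$\mathcal R_n(\sigma)\ge n^{-2s/(4s+1)-o(1)}.$$

Replace $\omega_*$ by $n^{1/(4s+1)}$, take $\tau=\sigma/\omega_*$, and define $\omega,b,\epsilon$ as before. Now $n\tau\le1$, so the first inequality in (S2) gives $E(B_i\mid W_i)\le C\tau^{-p}$. Since $b/\tau\le n^{-\delta}$, the event (S3) still has probability $1-o(1)$. The inequalities $\tau\le\sigma/8$, $\epsilon\le64n^{-\delta(4s-1)}$, and $n^{1+2\delta}b^2\le1$ also hold, and the rest of the argument is unchanged.

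### C. Proof of Theorem 2

Choose $\varepsilon<1/3$ so small that $3s\varepsilon/2\le\delta$ and

$$(\sqrt k/\lambda)^{\min(s,1)}\le Ck^{-1/2}\qquad\text{for all }k\le k_1.\tag{S4}$$

This is possible because $s>1/2$. There are $3J+9$ batches, and we take $\nu=n/(6J+18)$. The sample suffices to fill them except with exponentially small probability, in which case we return any possible value of MI.

We have $k_1=o(\lambda)$ and $\lambda\ge cn^\delta$. Except with probability $O(e^{-n^c})$, every arc of length $\sigma$ therefore contains more than $4rk_1$ points of each ruler. All variables below have moments bounded by powers of $n$. Changes on the exceptional event thus contribute less than any power of $1/n$, and we omit these terms.

For $x=(u,v)$, write $z=(v-u)/\sigma$, with $v-u$ taken in $[-1/2,1/2)$. Off the exceptional event, all the estimates (3), and hence $\hat A_0$, vanish when $|z|>2$. We restrict (4) to the strip $|z|\le2$.

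For fixed $x$, we may also treat the successive ruler spacings after $u$ and after $v$, multiplied by $\nu$, as independent standard exponential variables $e_0,e_1,\dots$ and $e_0',e_1',\dots$.

The coefficients satisfy $\sum\beta_N=1$ and $|\beta_N|\le C/k$, and they vanish unless $k\le N+1\le4rk$. Since $\sum_b\binom{a+b}a2^{-a-b}=2$, the symmetric array $\kappa=\kappa_k$ satisfies

$$\sum\kappa=1,\qquad \max|\kappa|\le Ck^{-3/2},\qquad \sum_b|\kappa(a,b)|\le\frac Ck,\qquad \sum|\kappa|\Big(1+\frac{|a-b|}{\sqrt k}\Big)\le C.\tag{S5}$$

Put $h_k=\sqrt k/\lambda$ and $\gamma_k=\lambda k^{-3/2}$. Let $m_k(x)$ be the mean of $\hat f_k(x)$ given the rulers, and let $S_k(x)=\sum|\kappa(a,b)|e_ae_b'$. By (S5), each moment of $S_k(x)$ is bounded.

**Lemma 3.** *Let $k\le k_1$ and $|z|\le2$.*

*a) $E\hat f_k(x)=K_kf(z)$ for a convolution operator $K_k$ satisfying*

$$\|K_kf\|_s\le C,\qquad \|f-K_kf\|_\infty\le Ch_k^s,\qquad \Big|\int G\,(f-K_kf)\Big|\le C\|G\|_sh_k^{2s}.$$

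*b) For every $p\ge2$, $\|m_k(x)-K_kf(z)\|_{L^p}\le C_pk^{-1/2}$.*

*c) Given the rulers, the $j$th cumulant of $\hat f_k(x)$ is at most $C^j\gamma_k^{j-1}S_k(x)$ in absolute value.*

*Proof.* Let $\Gamma_j,\Gamma_j'$ denote independent gamma variables of shape $j$. Integrating over $y$ in (3) gives

$$E\hat f_k(x)=\sum_{a,b}\kappa(a,b)\,Ef\{z+(\Gamma'_{b+1}-\Gamma_{a+1})/\lambda\}.$$

By the binomial theorem,

$$\sum_{a+b=N}\binom Na2^{-N}(1+it)^{-a-1}(1-it)^{-b-1}=(1+t^2)^{-N-1}.$$

Hence $K_k=I-(I-Q)^{2r}$. Here $Q$ is convolution with the symmetric law of $(\Gamma_N'-\Gamma_N)/\lambda$, where $N$ is uniform on $\{k,\dots,2k-1\}$. This law has $s$th absolute moment $O(h_k^s)$.

An $r$-fold difference of $G$ with steps $w_1,\dots,w_r$ is bounded by $\|G\|_s\max_j|w_j|^s$. Averaging gives $\|(I-Q)^rG\|_\infty\le C\|G\|_sh_k^s$. Each such difference of $f$ is supported on a set of bounded measure, so also $\int|(I-Q)^rf|\le Ch_k^s$. Part a follows because $Q$ is self-adjoint.

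Given the rulers, the number of points of $\Pi$ in the cell with counts $(a,b)$ is Poisson with mean $e_ae_b'f_{ab}/\lambda$, where $f_{ab}$ is the average of $f$ over that cell. These numbers are independent, so (S5) gives part c. Moreover,

$$m_k-f(z)=f(z)\sum\kappa\,\{(e_a-1)e_b'+(e_b'-1)\}+\sum\kappa\,e_ae_b'\{f_{ab}-f(z)\}.$$

The first sum is $O(k^{-1/2})$ in $L^p$. This follows from the row and column bounds in (S5) and the Marcinkiewicz–Zygmund inequality, applied conditionally on $e'$ for the first term.

The largest displacement of the argument of $f$ from $z$ within a cell is $O\{(|a-b|+\sqrt k)/\lambda\}$ in every $L^p$. By (S5), the second sum is therefore $O(h_k^{\min(s,1)})$ in $L^p$. Now (S4) and $Em_k=K_kf(z)$ give part b. ∎

**Bias.** Put $\bar f=K_{k_1}f$. Since $\gamma_{k_1}\le\lambda^{-3\varepsilon/2}$, Lemma 3 gives $\|\hat f^{(i)}(x)-\bar f(z)\|_{L^p}\le C_pn^{-c}$, with $c>0$ independent of $p$ and $J$. Choose $J$ so large that $|\hat f^{(0)}-\bar f|^{J+1}$ is $O(1/n)$ in $L^4$.

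By independence and Taylor's theorem, $E\hat A_l=A_l(\bar f)+O(1/n)$. Thus

$$ET=\int_{-2}^2\{A_0(\bar f)+A_1(\bar f)f+A_2(\bar f)fK_{k_2}f\}\,dz+O(1/n).$$

Apply Lemma 3a with $G=A_2(\bar f)f$ to replace $K_{k_2}f$ by $f$. The integrand becomes the second-order Taylor polynomial of $\Phi$ at $\bar f$, evaluated at $f$. Hence

$$\Big|ET-\int\Phi(f)\Big|\le C(h_{k_2}^{2s}+h_{k_1}^{3s}+n^{-1})\le C(\omega_*^{-2s}+\lambda^{-2s+\delta}+n^{-1}).\tag{S6}$$

**Variance.** Write $\gamma=\gamma_{k_2}$. We prove that $\operatorname{Var}T\le C(1+\gamma)/\nu$ by conditioning in three steps.

*Step 1: the evaluation points.* Put $H_1=\hat A_1+\hat A_2\hat f^*$. We have $EH_1^2\le C(1+\gamma)$ and $E\hat A_0^2\le C$. Given all the estimates (3), the second term of (4) has expected variance at most $C(1+\gamma)/\nu$.

For independent Poisson processes, a double sum $\sum_{u,v}G(u,v)$ has variance

$$\nu^2\iint G^2+\nu^3\int\Big(\int G\,dv\Big)^2du+\nu^3\int\Big(\int G\,du\Big)^2dv.$$

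The strip has width $4\sigma$. The first term of (4) therefore has expected conditional variance at most $C(\nu^2\sigma+\nu^3\sigma^2)/(\nu\lambda)^2\le C/\nu$.

The conditional mean of $T$ is $T'=\int H\,d\mu$, where $H=\hat A_0+f(z)H_1$ and $d\mu=du\,dz$ on the strip.

*Step 2: the batches $\Pi$.* Condition on all rulers. Adding a point $y$ to one batch $\Pi$ changes the corresponding estimate at $x$ by an amount of absolute value

$$w(x,y)=\lambda|\kappa(a(x,y),b(x,y))|.$$

For the copies of $\hat f_{k_1}$ this amount is bounded, and $H$ is affine in $\hat f^*$. Hence $|D_yH(x)|\le w(x,y)\Lambda(x)$, where

$$\Lambda=C(1+|\hat f^*|)\prod_{i=0}^J(1+|\hat f^{(i)}|)^J.$$

By Lemma 3c, $E(\Lambda(x)^2\mid\text{rulers})\le(1+\gamma)B(x)$. Here $B(x)$ is a fixed polynomial in the variables $S_k(x)$ of the different copies, so each of its moments is bounded.

Let $P$ be the law of $(U,V)$, and put $\Omega(y)=\nu\int w(x,y)\,d\mu(x)$. Then $\Omega(y)$ is bounded by the analog of $S_k$ formed from the spacings preceding $y$, so each of its moments is bounded too. Also $\nu\int w(x,y)\,dP(y)\le CS_k(x)$.

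By the Cauchy–Schwarz inequality and $\Omega B\le\Omega^2+B^2$,

$$E\int(D_yT')^2\,\nu\,dP(y)\le(1+\gamma)E\iint\{\Omega(y)^2+B(x)^2\}\,w(x,y)\,d\mu(x)\,dP(y)\le\frac{C(1+\gamma)}\nu.$$

Summing over the batches, the Poincaré inequality gives $E\operatorname{Var}(T'\mid\text{rulers})\le C(1+\gamma)/\nu$.

*Step 3: the rulers.* Put $M_l=E(\hat A_l\mid\text{rulers})$. Then

$$E(T'\mid\text{rulers})=\int(M_0+fM_1+fM_2m_{k_2})\,d\mu.$$

Given the rulers and $\hat f^{(0)}$, the mean of $\hat A_l$ is obtained by replacing each $\hat f^{(i)}$, $i\ge1$, by its conditional mean. Lemma 3b and the choice of $J$ therefore give

$$\|M_l(x)-A_l(\bar f(z))\|_{L^4}\le Ck_1^{-1/2}.$$

For $x=(u,v)$ and $x'=(u',v')$, let $d$ be the smaller of the circular distances $|u-u'|$ and $|v-v'|$. Except with probability $Ce^{-c\nu d/k_1}$, the ruler points that determine $M_l(x)$ lie in the forward arcs of length $d$ from $u$ and $v$. This event depends only on those arcs, which are disjoint from the corresponding arcs for $x'$. Independence on disjoint arcs and Hölder's inequality give

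$$|\operatorname{Cov}\{M_l(x),M_l(x')\}|\le Ck_1^{-1}e^{-c\nu d/k_1}.$$

The same bound holds for $m_{k_2}$, with $k_2$ in place of $k_1$. Since $M_2$ and $m_{k_2}$ are independent and have bounded second moments, the covariance of their product is at most a constant times the sum of the two bounds. Both marginals of $\mu$ have bounded densities, so each bound integrates to $O(1/\nu)$.

The three steps and the choice of $k_2$ give

$$\operatorname{Var}T\le\frac Cn\Big(1+\frac{\omega_*^3}{\lambda^2}\Big)\le C(n^{-1}+\omega_*^{-4s}).$$

Together with (S6), this proves the theorem. ∎

### D. Proof of Theorem 3

**Part a.** Along a subsequence, $n\sigma\le n^{-\varepsilon}$ for some $\varepsilon>0$. Fix an integer $k\ge2/\varepsilon$. We match the laws of all small clusters, in the spirit of collision arguments for discrete distributions (17).

For $2\le j\le k$, consider $j$ points with successive gaps $x\in[0,2]^{j-1}$, each displaced by independent noise of density $f$. Let $P_f(\pi\mid x)$ be the probability that their new order is $\pi$. Let $\mathbf W(f)$ be the finite vector with entries

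$$\int_{[0,2]^{j-1}}\Big(\sum_ix_i\Big)^lP_f(\pi\mid x)\,dx,\qquad 2\le j\le k,\quad 0\le l<k,\quad \pi\in\mathfrak S_j.$$

Each entry has the form $\int w(z_1,\dots,z_j)\prod_if(z_i)\,dz$ with $w$ bounded.

We claim that some $f_1,f_2\in\mathcal F_s$ satisfy $\mathbf W(f_1)=\mathbf W(f_2)$ and $\mathcal H(f_1)\ne\mathcal H(f_2)$. Regard $\mathbf W$ and $\mathcal H$ as smooth maps on the open ball $\|g\|_s<1/2$ in the Banach space of functions $g$ supported in $[-1/8,1/8]$ with integral zero.

Choose a point $f$ at which $d\mathbf W$ has maximal rank. By the constant rank theorem, the level set through $f$ is locally a submanifold with tangent space $\ker d\mathbf W$. Suppose that $\mathcal H$ is constant on it. Differentiating once and twice along curves in this submanifold gives a vector $\mathbf c$ such that $d\mathcal H=\mathbf c\cdot d\mathbf W$ and

$$\int g^2/f=\mathbf c\cdot d^2\mathbf W(g,g)\qquad\text{for all }g\in\ker d\mathbf W.$$

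This kernel is infinite dimensional, so it contains an $L^2$-orthonormal sequence. Along that sequence the left side is at least $2/3$. The right side tends to 0, because it is the quadratic form of a bounded integral kernel on a bounded interval. This contradiction proves the claim. The pair $f_1,f_2$ does not depend on $n$.

Now sort the $U_i$, and call an interior gap *small* if it is at most $2\sigma$. Points joined by small gaps form a cluster. With probability $1-O\{n\sigma+n(n\sigma)^k\}=1-o(1)$, both end gaps exceed $\sigma$ and every cluster has at most $k$ points. On this event no point wraps around, and different clusters keep their order.

Condition on this event and on the set of small gaps, of which there are $q$, say. The small gaps then have joint density proportional to

$$\{1-2\sigma(n-q)-\text{sum of the small gaps}\}^{n-q}.$$

Change the noise density from $f_1$ to $f_2$ in one cluster at a time. Given the small gaps and noises of the other clusters, the gaps of the current cluster, divided by $\sigma$, have density proportional to

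$$\Big(1-t\sum_ix_i\Big)^{n-q}$$

for some $0\le t\le2\sigma$. This function is $1+o(1)$ uniformly. It is also within $O\{(n\sigma)^k\}$ of a polynomial in $\sum_ix_i$ of degree less than $k$.

Since $\mathbf W(f_1)=\mathbf W(f_2)$, the law of the order within the cluster changes by $O\{(n\sigma)^k\}$ in TV. There are at most $n$ clusters, so the two rank laws are at TV distance $o(1)$. Lemma 1 bounds the risk away from 0 along the subsequence.

**Part b.** With probability tending to 1 uniformly, the observations that wrap around are exactly those whose two ranks differ by more than $n/2$. The sign of the difference gives the direction. We can thus recover the order of the variables $V_i^*=U_i+\sigma Z_i$.

Use half of the sample to define the interval $I$ between the two tertiles of its $U$-values. Condition on this half and on the event that $I\subset[1/4,3/4]$ and $|I|\ge1/4$, which has probability tending to 1.

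For fixed $j\ge0$, let $N_j$ be the U-statistic of the other half with kernel

$$1\{U_0\in I\}\prod_{l=1}^j\big(1\{V_l^*\le V_0^*\}-1\{U_l\le U_0\}\big).$$

Given $(U_0,Z_0)$ with $U_0\in I$, each factor has mean $\sigma(Z_0-EZ)$. Hence $EN_j=|I|\sigma^j\mu_j$, where $\mu_j$ is the $j$th central moment of $f$.

The kernel vanishes unless every $U_l$ is within $2\sigma$ of $U_0$. Two copies of it that share $l\ge1$ observations therefore have covariance $O(\sigma^{2j+1-l})$. It follows that

$$\operatorname{Var}N_j\le C_j\sum_{l=1}^{j+1}n^{-l}\sigma^{2j+1-l}\le C_j\sigma^{2j}n^{-1}\{1+(n\sigma)^{-j}\}=o(\sigma^{2j}),$$

uniformly for $\sigma\ge\sigma_n\ge n^{-1-o(1)}$. The ratios $N_j/N_0$ thus give uniformly consistent estimates of $\log(\sigma^2\mu_2)$ and of each standardized moment $\mu_j/\mu_2^{j/2}$. Here $\mu_2$ is bounded below because $f\le L$.

Finally, write

$$MI=-\tfrac12\log(\sigma^2\mu_2)+\{\mathcal H(f)+\tfrac12\log\mu_2\}.$$

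The class of densities is compact in the supremum norm, and the term in braces is continuous on it. This term depends only on the standardized law, which is determined by its moments. By the Stone–Weierstrass theorem, it can be approximated uniformly by polynomials in finitely many standardized moments.

Substitute the estimated moments, and let the approximation error tend to 0 slowly enough. This gives a uniformly consistent estimator. For known $\sigma$ and $f\in\mathcal F_s$, truncation to the range of possible values of MI gives $\mathcal R_n(\sigma_n)\to0$. ∎
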